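# On the transfer of linear convergence rates from unconstrained to convexly constrained problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathcal C$ be a class of uniformly strongly monotone and Lipschitz maps, in all dimensions, which is closed under shifts, dilations, direct sums, restrictions to subspaces and pointwise limits. It is shown that a single number $\rho<1$ governs both the unconstrained and the constrained problems of the class. Without constraints, no deterministic method using $N$ rounds of evaluations, of size independent of the dimension, can guarantee an error reduction factor smaller than $\rho^N$. For each $r\in(\rho,1)$, an iteration with fixed coefficients, using one round and one projection per step, guarantees the factor $2r^N/(1-r)$ on every closed convex set. The size of its rounds is finite but is not estimated in general; for affine maps it is one. Moreover, take any time-invariant unconstrained multistep method with one evaluation per step which converges at rate $\rho_0<1$, uniformly on $\mathcal C$ and from arbitrary starting points. For each $r\in(\rho_0,1)$ it has a constrained counterpart of rate $r$ with one evaluation and one projection per step. As an application, for optimization over a polyhedron the free and the chopped gradient decay at the same rates, with no nondegeneracy assumption.

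**Keywords** Polyhedral constraints · Gradient projection · Variational inequalities · Linear convergence · Oracle complexity

**Mathematics Subject Classification** 65K05 · 90C25 · 90C33 · 90C60

## 1 Introduction

Our starting point is the polyhedral constrained problem

$$\min f(x)\quad\text{subject to}\quad x\in\Omega:=\{x\in\mathbb R^n: Ax=b,\ l\le x\le u\},\tag{1}$$

with $f$ smooth and strongly convex. It is the case $F=\nabla f$ of the variational inequality

$$\text{find } x^*\in\Omega\ \text{ such that }\ F(x^*)^T(x-x^*)\ge0\quad\forall x\in\Omega,\tag{2}$$

in which we allow $\Omega$ to be any nonempty closed convex set.

Two-phase methods for (1) combine gradient projection [7] with an unconstrained method acting on faces of $\Omega$ [10, 14, 19]. Their aim is to solve the constrained problem at the speed of the unconstrained method. Di Serafino, Hager, Toraldo and Viola [9] split the projected gradient on a general polyhedron into two orthogonal parts, the free gradient $\varphi$ and the chopped gradient $\beta$. They use this splitting to decide when a face should be left, and obtain finite convergence for strictly convex quadratic programs. In this theory the speed of the unconstrained method is inherited only once the right face has been reached. The global rates proved for proportioning algorithms have the form $1-O(1/\kappa)$, where $\kappa$ is the condition number [11]. This leaves a basic question: *if a rate can be guaranteed on faces, can it be guaranteed on the whole feasible set, from the first iteration?*

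Positive answers have been obtained for particular methods and classes. Accelerated gradient methods have projected and proximal versions with the same order of complexity [1, 2]. The optimal constant for smooth convex functions was recovered in the composite case in [15], and a reduction which applies to several optimized methods was given in [5]. For smooth strongly convex functions the optimal unconstrained rate is $1-1/\sqrt\kappa$ [13, 23]. It was attained with constraints only recently, by Upadhyaya, Berg Thomsen, Dieuleveut and Taylor [22]. The work closest to ours in its aim is that of Li, Lestas and Nagahara [17], whose projected methods retain rate bounds certified by suitable quadratic Lyapunov functions. All these results start from a convergence proof of a particular form.

Here we obtain a positive answer from the closure properties of the problem class alone. Let $\mathcal C$ be a class of uniformly strongly monotone and Lipschitz maps, closed under shifts, dilations, direct sums, restrictions and limits (Assumption 1). Let $\varepsilon_N$ be the best error reduction that deterministic methods can guarantee on $\mathcal C$, uniformly in the dimension, with $N$ rounds of evaluations and no constraints. Let $\varepsilon_N^{\rm con}$ be the same quantity under arbitrary convex constraints. We prove that there is $\rho=\rho(\mathcal C)<1$ such that

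$$\rho^N\le\varepsilon_N\le\varepsilon_N^{\rm con}\le\frac{2}{1-\rho}\,\rho^N\qquad\forall N\ge1.\tag{3}$$

The upper bound is approached by iterations with fixed coefficients and one projection per round. Thus constraints do not worsen the optimal rate per round, and adaptive choices of the coefficients do not improve it. Neither the value of $\rho$ nor an optimal unconstrained method needs to be known.

A round may contain several evaluations, at points which are all chosen in advance. We show that one evaluation suffices for affine maps. For nonlinear maps we prove a second theorem: any rate achieved from arbitrary starting points by a time-invariant unconstrained multistep method can be retained, up to an arbitrarily small loss, with one evaluation and one projection per step.

Several ingredients come from earlier work. Drori and Taylor [12] obtain methods with fixed coefficients from the multipliers of orthogonality conditions. Exponentially weighted quadratic inequalities were brought into the analysis of algorithms by Lessard, Recht and Packard [16]. Our separation argument is related to the lossless S-procedure of Megretski and Treil [18], and the factorization of a noncausal multiplier goes back to Zames and Falb [24]. The lower bound uses the resisting oracle of [20] in the form given in [8]. Our contribution is to show that closure under restrictions forces an inequality which certifies the unconstrained rate and which is compatible with projections.

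Section 2 describes the problem classes and the methods. In Sect. 3 we define rate certificates and develop the tools for producing them. The two transfer theorems are proved in Sect. 4. Section 5 specializes them to polyhedra, affine maps and quadratic programs, and Sect. 6 lists some open questions.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $P_\Omega$ for the projection onto $\Omega$, and $N_\Omega(x)$ for the normal cone at $x\in\Omega$. Recall that $z-P_\Omega(z)\in N_\Omega(P_\Omega(z))$ and that

$$(x-x')^T(\nu-\nu')\ge0\qquad\text{if }\nu\in N_\Omega(x),\ \nu'\in N_\Omega(x').\tag{4}$$

Stationarity is measured by

$$\operatorname{res}(x):=\min\{\|F(x)+\nu\|:\nu\in N_\Omega(x)\}.$$

For $F=\nabla f$, Moreau's decomposition gives $\operatorname{res}(x)=\|\nabla_\Omega f(x)\|$, where $\nabla_\Omega f(x)$ is the projection of $-\nabla f(x)$ onto the tangent cone.

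Sequences $e=(e^k)$ of vectors are indexed by $k\in\mathbb Z$, and maps act on them term by term. The delay $D$ is defined by $(De)^k=e^{k-1}$. For $r\in(0,1)$ we set

$$\langle e,y\rangle_r:=\sum_k r^{-2k}(e^k)^Ty^k,$$

and denote the corresponding Hilbert space by $\ell_r$ and its norm by $\|\cdot\|_r$. The operator $rD$ is unitary on $\ell_r$. The transform $e\mapsto\sum_k e^k\zeta^k$ is an isometry into $L^2$ of the circle $\mathbb T_r:=\{|\zeta|=1/r\}$ with normalized measure, and it turns $D$ into multiplication by $\zeta$.

**Definition 1** A *predictor* is a real rational function $p$, without poles in $|\zeta|\le1$, such that $p(0)=0$ and $p(1)=1$.

The Taylor coefficients of a predictor are absolutely summable. Hence $(p(D)x)^k$ is an affine combination of the terms $x^j$ with $j<k$, and it can be updated by a recurrence of fixed length.

## 2 Problem classes and methods

Let $\mathcal C=\bigcup_{n\ge1}\mathcal C_n$ be a nonempty family, where $\mathcal C_n$ consists of maps from $\mathbb R^n$ to $\mathbb R^n$. The following assumption is in force throughout.

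**Assumption 1**

- (A1) There are $0<\mu\le L$ such that every $F\in\mathcal C$ is $L$-Lipschitz and satisfies $(F(x)-F(y))^T(x-y)\ge\mu\|x-y\|^2$.
- (A2) If $F\in\mathcal C_n$, $v,w\in\mathbb R^n$ and $\tau>0$, then $x\mapsto\tau^{-1}F(v+\tau x)+w$ belongs to $\mathcal C$.
- (A3) If $F_1,F_2\in\mathcal C$, then $(x_1,x_2)\mapsto(F_1(x_1),F_2(x_2))$ belongs to $\mathcal C$.
- (A4) If $F\in\mathcal C$ and $V$ has orthonormal columns, then the *restriction* $\xi\mapsto V^TF(V\xi)$ belongs to $\mathcal C$.
- (A5) Each $\mathcal C_n$ is closed under pointwise limits.

By (A1), problem (2) has a unique solution. Conditions (A2) and (A4) say that the reduced problem on the affine hull of a face is again in the class. We write $\mathcal C^0:=\{G\in\mathcal C:G(0)=0\}$ and $\mathcal C^0_n:=\mathcal C^0\cap\mathcal C_n$.

The assumption holds for the following families:

- the gradients of quadratics whose Hessians have spectrum in $[\mu,L]$;
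- the gradients of all $L$-smooth and $\mu$-strongly convex functions;
- all the maps satisfying (A1);
- the affine maps with a prescribed bound on the numerical range (Sect. 5.2).

It is preserved by sums and nonempty intersections of classes. Sums cover, for example, a quadratic plus a smooth term, or a gradient plus a nonsymmetric affine map.

**Lemma 1** *(a) If $G_1,\dots,G_j\in\mathcal C^0$ and $\sum_k W_k^TW_k=I$, then $\xi\mapsto\sum_kW_k^TG_k(W_k\xi)$ belongs to $\mathcal C^0$.*

*(b) Every sequence in $\mathcal C^0_n$ has a subsequence which converges, uniformly on bounded sets, to a member of $\mathcal C^0_n$.*

*(c) There is $\lambda>0$ such that $\lambda I\in\mathcal C_n$ for all $n$.*

**Proof** The map in (a) is a restriction of a direct sum. Part (b) follows from (A1), (A5) and the Arzelà–Ascoli theorem. By (A4) there is $F\in\mathcal C_1$. Being Lipschitz, it is differentiable at some $v$, and $\lambda:=F'(v)\ge\mu$. The maps $x\mapsto\tau^{-1}(F(v+\tau x)-F(v))$ converge to $x\mapsto\lambda x$ as $\tau\downarrow0$. Hence (c) follows from (A2), (A5) and (A3). $\square$

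Lower bounds will refer to the following model.

**Definition 2** An *$N$-round method* is a deterministic procedure which is given $n$, $\Omega$ and $x^0\in\Omega$. In each of $N$ rounds it chooses at most $s$ points, as an arbitrary function of the previous answers, and receives the values of $F$ there. It then returns a point $\hat x$. The number $s$ may depend on the method, but not on $n$ or on the problem.

The *worst-case factor* of the method is the supremum of $\|\hat x-x^*\|/\|x^0-x^*\|$ over all $n$, $F\in\mathcal C_n$, admissible $\Omega$ and $x^0\ne x^*$. The infimum of this factor over all $N$-round methods is denoted by $\varepsilon_N$ if only $\Omega=\mathbb R^n$ is admissible, and by $\varepsilon_N^{\rm con}$ if all nonempty closed convex sets are.

Upper bounds will be obtained within the framework of Algorithm 1.

---

**Algorithm 1** (Projected stationary method)

Let predictors $q,p_1,\dots,p_s$, real numbers $\gamma_1,\dots,\gamma_s$ and $x^0\in\Omega$ be given. Set $x^k=x^0$ for $k<0$. For $k=1,2,\dots$ compute

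$$x^k=P_\Omega\Big((q(D)x)^k-\sum_{i=1}^s\gamma_iF\big((p_i(D)x)^k\big)\Big).\tag{5}$$

---

Each step takes one round and one projection. If $p_i(\zeta)=\zeta^{i-1}p(\zeta)$ for all $i$, then only one value of $F$ in (5) is new, and we speak of a *single-evaluation* method. Gradient projection is the case $s=1$, $q=p_1=\zeta$.

## 3 Rate certificates

Given the coefficients of Algorithm 1 and $G\in\mathcal C^0$, we put

$$R_G(e):=e-q(D)e+\sum_{i=1}^s\gamma_iG(p_i(D)e),\qquad\alpha:=\sum_{i=1}^s\gamma_i .$$

**Definition 3** The coefficients form a *certificate of rate* $r\in(0,1)$ if

$$\langle e,R_G(e)\rangle_r\ge0\tag{6}$$

for every $G\in\mathcal C^0$ and every finitely supported sequence $e$.

The feasible set does not appear in (6). Nevertheless, this inequality controls the projected iteration.

**Lemma 2** *Suppose that the coefficients form a certificate of rate $r$. Then $\alpha>0$. For every $F\in\mathcal C$, every nonempty closed convex $\Omega$ and every $k\ge1$, Algorithm 1 satisfies*

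$$\|x^k-x^*\|\le\frac{2r^k}{1-r}\|x^0-x^*\|,\qquad\operatorname{res}(x^k)\le\frac{4Lr^k}{(1-r)^2}\|x^0-x^*\|.\tag{7}$$

*The second bound also holds for the distance from $-F(x^*)$ to $N_\Omega(x^k)$.*

**Proof** Let $G\in\mathcal C^0$ and let $e$ be any sequence with $e^k=e^0$ for $k\le0$. Then $R_G(e)^k=\alpha G(e^0)$ for $k\le0$. Fix $N\ge1$. The vector $z^N:=e^N-R_G(e)^N$ depends only on the terms $e^k$ with $k<N$.

We apply (6) to the sequence $\tilde e$ which equals $e^k$ for $-J\le k<N$, equals $z^N/2$ for $k=N$, and vanishes elsewhere. The vectors $R_G(\tilde e)^k$ are bounded uniformly in $J$ and $k$. As $J\to\infty$, they tend to $R_G(e)^k$ for $k<N$ and to $-z^N/2$ for $k=N$. Since $\sum_{k\le0}r^{-2k}=1/(1-r^2)$, dominated convergence gives

$$\frac{r^{-2N}}4\|z^N\|^2\le\frac{\alpha\,(e^0)^TG(e^0)}{1-r^2}+\sum_{k=1}^{N-1}r^{-2k}(e^k)^TR_G(e)^k.\tag{8}$$

First take $N=1$ and $e^0\ne0$, and let $\sigma:=\alpha(e^0)^TG(e^0)/\|e^0\|^2$. We have $z^1=e^0-\alpha G(e^0)$, so that $\|z^1\|\ge|1-\sigma|\,\|e^0\|$. Thus (8) yields $(1-\sigma)^2\le4r^2\sigma/(1-r^2)$, that is,

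$$\frac{1-r}{1+r}\le\sigma\le\frac{1+r}{1-r}.\tag{9}$$

Since $0<(e^0)^TG(e^0)\le L\|e^0\|^2$, it follows that $\alpha>0$ and $1/\alpha\le L(1+r)/(1-r)$.

Now take $G(v)=F(x^*+v)-F(x^*)$ and $e^k=x^k-x^*$, and let $\nu^*:=-F(x^*)\in N_\Omega(x^*)$. As $\alpha>0$, the point projected in (5) can be written as $x^k+\alpha\nu^k$ with $\nu^k\in N_\Omega(x^k)$. Predictors preserve constant sequences, and therefore

$$R_G(e)^k=-\alpha(\nu^k-\nu^*),\qquad z^k=e^k+\alpha(\nu^k-\nu^*)\qquad(k\ge1).$$

By (4), every term of the sum in (8) is nonpositive, and $\|z^N\|^2\ge\|e^N\|^2+\alpha^2\|\nu^N-\nu^*\|^2$. Combining (8) with the upper bound in (9), we get

$$\|e^N\|^2+\alpha^2\|\nu^N-\nu^*\|^2\le\frac{4r^{2N}}{(1-r)^2}\|e^0\|^2 .$$

This proves the first bound. The other two follow from

$$\|F(x^N)+\nu^N\|\le L\|e^N\|+\|\nu^N-\nu^*\|\le\Big(L+\frac1\alpha\Big)\frac{2r^N}{1-r}\|e^0\|$$

and $L+1/\alpha\le2L/(1-r)$. $\square$

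**Remark 1** The proof uses the constraints only through (4). It therefore applies to the inclusion $0\in F(x)+T(x)$ with $T$ maximal monotone, provided that $P_\Omega$ is replaced by $(I+\alpha T)^{-1}$ and $N_\Omega$ by $T$.

Certificates will be produced by separation. Fix $r\in(0,1)$. A *pair* $(G,e)$ consists of a map $G\in\mathcal C^0_n$, for some $n$, and a finitely supported sequence $e$ in $\mathbb R^n$. A *test functional* is a finite linear combination of expressions

$$\langle m(D)e,\,p(D)e\rangle_r,\qquad\langle m(D)e,\,G(p(D)e)\rangle_r,$$

where $m$ and $p$ are real Laurent polynomials.

**Lemma 3** *For any countable family $\{\Phi_i\}$ of test functionals, one of the following holds.*

*(i) Some finite linear combination $\Phi$ of the $\Phi_i$ satisfies $\Phi(G,e)\ge\|e\|_r^2$ for all pairs.*

*(ii) There are pairs $(G_t,e_t)$, $t=1,2,\dots$, such that $\|e_t\|_r=1$ and $\Phi_i(G_t,e_t)\to0$ for every $i$.*

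**Proof** Replacing $(G,e)$ by $(\tau G(\cdot/\tau),\tau e)$ multiplies $\|e\|_r^2$ and all test functionals by $\tau^2$. All these quantities are also additive under direct sums of pairs. By (A2) and (A3), the set

$$S_t:=\{(\Phi_1(G,e),\dots,\Phi_t(G,e)):\|e\|_r=1\}\subset\mathbb R^t$$

is therefore convex. If the closure of some $S_t$ does not contain the origin, there is a linear functional which is at least $1$ on $S_t$, and (i) follows by scaling. Otherwise each $S_t$ contains a point of norm at most $1/t$, which gives (ii). $\square$

The next lemma turns the time shifts of a sequence into points of a single problem of the class. This is the essential use of (A4).

**Lemma 4** *Let $(G_t,e_t)$ be pairs with $\|e_t\|_r=1$, and let $\mathcal J\subset\mathbb Z$ be finite and nonempty. There are $n$, $G\in\mathcal C^0_n$ and vectors $v_j$, $j\in\mathcal J$, spanning $\mathbb R^n$ such that, along a subsequence,*

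$$v_i^Tv_j=\lim_t\langle D^{-i}e_t,D^{-j}e_t\rangle_r,\qquad v_i^TG\Big(\sum_j\theta_jv_j\Big)=\lim_t\Big\langle D^{-i}e_t,\,G_t\Big(\sum_j\theta_jD^{-j}e_t\Big)\Big\rangle_r\tag{10}$$

*for all indices in $\mathcal J$ and all real $\theta_j$. In particular, $\|v_j\|=r^j$.*

**Proof** Let $V_t:\mathbb R^{|\mathcal J|}\to\ell_r$ be a linear isometry whose range consists of finitely supported sequences and contains every $D^{-j}e_t$, $j\in\mathcal J$. Write $(V_t\xi)^k=r^kW_k\xi$. Only finitely many $W_k$ are nonzero, $\sum_kW_k^TW_k=I$, and

$$\tilde G_t(\xi):=V_t^*G_t(V_t\xi)=\sum_kW_k^T\,r^{-k}G_t(r^kW_k\xi).$$

By (A2) and Lemma 1(a), $\tilde G_t\in\mathcal C^0$. Put $v_{j,t}:=V_t^*D^{-j}e_t$, so that $V_tv_{j,t}=D^{-j}e_t$ and $\|v_{j,t}\|=r^j$. The inner products on the right of (10) are equal to $v_{i,t}^Tv_{j,t}$ and $v_{i,t}^T\tilde G_t(\sum_j\theta_jv_{j,t})$.

By Lemma 1(b), along a subsequence the maps $\tilde G_t$ converge uniformly on bounded sets and the vectors $v_{j,t}$ converge. Their limits satisfy (10). Finally we restrict the limit map to the span of the limit vectors. This keeps it in $\mathcal C^0$ and does not affect (10). $\square$

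## 4 Transfer of rates to constrained problems

We first show that a certificate can fail to exist only if the class contains a hard unconstrained problem.

**Lemma 5** *Suppose that there is no certificate of rate $r\in(0,1)$. Then, for every $N\ge1$, there is $\hat F\in\mathcal C_{N+1}$ with the following properties.*

*(a) If $0\le j<N$ and $\xi_i=0$ for all $i>j$, then $\hat F_i(\xi)=0$ for all $i>j+1$.*

*(b) The zero $\xi^*$ of $\hat F$ satisfies $\|\xi^*\|=1$ and $|\xi^*_{N+1}|=r^N$.*

**Proof** We apply Lemma 3 to the functionals

$$\langle e,e-D^je\rangle_r\quad(j\ge1),\qquad\langle e,G(p(D)e)\rangle_r,$$

where $p$ ranges over the polynomial predictors with rational coefficients. In case (i) there are finitely many numbers $c_j,\gamma_i$ such that

$$\sum_jc_j\langle e,e-D^je\rangle_r+\sum_i\gamma_i\langle e,G(p_i(D)e)\rangle_r\ge\|e\|_r^2 .$$

Taking $e$ with a single nonzero term shows that $\sum_jc_j\ge1$. Dividing by this sum, we obtain (6) with $q(\zeta)=\sum_jc_j\zeta^j/\sum_jc_j$, contrary to the hypothesis.

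Hence (ii) holds, and we can apply Lemma 4 with $\mathcal J=\{0,\dots,N\}$. Since $\langle D^{-i}e,D^{-i}y\rangle_r=r^{2i}\langle e,y\rangle_r$, the first identity in (10) gives

$$v_i^Tv_j=r^{2i}\qquad(0\le j\le i\le N).\tag{11}$$

Let $1\le i\le N$ and let $\theta_0,\dots,\theta_{i-1}$ be rational numbers with sum $1$. Then $p(\zeta)=\sum_{j<i}\theta_j\zeta^{i-j}$ is one of the chosen predictors, so the second identity in (10) gives $v_i^TG(\sum_{j<i}\theta_jv_j)=0$. By continuity,

$$v_i^TG(y)=0\qquad\forall y\in\operatorname{aff}\{v_0,\dots,v_{i-1}\}.\tag{12}$$

By (11), the vectors $v_0-v_1,\dots,v_{N-1}-v_N,v_N$ are nonzero and mutually orthogonal, and so $n=N+1$. After an orthogonal change of variables, which is allowed by (A4), they are multiples of the coordinate vectors, in this order.

Set $\hat F(\xi):=G(v_0+\xi)$. If $\xi$ is as in (a), then $v_0+\xi\in\operatorname{aff}\{v_0,\dots,v_j\}$. By (12), $\hat F(\xi)$ is orthogonal to $v_{j+1},\dots,v_N$. These vectors span the coordinates $j+2,\dots,N+1$, which proves (a). Finally $\xi^*=-v_0$, and (b) follows from (11). $\square$

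We can now prove the main theorem.

**Theorem 1** *Let $\mathcal C$ satisfy Assumption 1. There is $\rho=\rho(\mathcal C)\in[0,1)$ with the following properties.*

*(a) For every $N\ge1$, every $N$-round method has worst-case factor at least $\rho^N$ on the unconstrained problems of $\mathcal C$.*

*(b) For every $r\in(\rho,1)$ there are coefficients, depending only on $\mathcal C$ and $r$, with which Algorithm 1 satisfies the conclusions of Lemma 2 for all $F\in\mathcal C$ and all nonempty closed convex $\Omega$.*

*(c) If all the maps in $\mathcal C$ are affine, one can take $s=1$ in (b).*

*In particular, (3) holds.*

**Proof** Let $\rho$ be the infimum of the rates for which a certificate exists. To see that $\rho<1$, take $s=1$, $q=p_1=\zeta$ and $\gamma_1=\mu/L^2$. Then $R_G(e)=e-D(e-\gamma_1G(e))$, and (A1) gives

$$\|D(e-\gamma_1G(e))\|_r\le r^{-1}(1-\mu^2/L^2)^{1/2}\|e\|_r .$$

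Hence (6) holds for all $r$ close enough to $1$.

If $r>\rho$, there is a certificate of some rate $r'\le r$. The bounds in (7) increase with the rate, so (b) follows from Lemma 2. For (c), recall that $\alpha>0$, so that $p:=\alpha^{-1}\sum_i\gamma_ip_i$ is a predictor. When $F$ is affine, the sum in (5) equals $\alpha F((p(D)x)^k)$.

Part (a) is trivial if $\rho=0$. Otherwise let $0<r<\rho$, take $\hat F$ from Lemma 5 and $\lambda$ from Lemma 1. Run an $N$-round method from $x^0=0$ in dimension $n=Ns+N+2$.

We choose orthonormal vectors $u_1,\dots,u_{N+1}$ during the run. When the queries of round $j$ have been announced, we take $u_j$ orthogonal to $u_1,\dots,u_{j-1}$ and to all the queries of rounds $1,\dots,j$. A query $x$ of round $j$ receives the answer

$$\sum_{i\le j}\hat F_i(\xi)u_i+\lambda\Big(x-\sum_{i<j}\xi_iu_i\Big),\qquad\xi:=(u_1^Tx,\dots,u_{j-1}^Tx,0,\dots,0).$$

At the end we take $u_{N+1}$ orthogonal to $u_1,\dots,u_N$, to all the queries, and to the output $\hat x$.

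Let $U=(u_1,\dots,u_{N+1})$ and

$$F(x):=U\hat F(U^Tx)+\lambda(I-UU^T)x .$$

Up to an orthogonal change of variables, $F$ is the direct sum of $\hat F$ and $\lambda I$, so $F\in\mathcal C$. Each query of round $j$ is orthogonal to $u_j,\dots,u_{N+1}$. By Lemma 5(a), all the answers are therefore values of $F$, and the method returns $\hat x$ when it is applied to $F$.

The zero of $F$ is $x^*=U\xi^*$. By Lemma 5(b), $\|x^0-x^*\|=1$ and $\|\hat x-x^*\|\ge|u_{N+1}^Tx^*|=r^N$. Letting $r\uparrow\rho$ proves (a).

Since $\mathbb R^n$ is an admissible feasible set, $\varepsilon_N\le\varepsilon_N^{\rm con}$. The last inequality in (3) follows from (b) as $r\downarrow\rho$. $\square$

**Remark 2** Suppose that some unconstrained method, however adaptive, has worst-case factor $\varepsilon<1$ for a single value of $N$. Then $\rho\le\varepsilon^{1/N}$ by (a), and every larger rate per round is attained under all convex constraints.

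For classes of gradients, (a) also allows line searches which use a bounded number of function values between rounds. Indeed, if $\hat F=\nabla\hat f$, then $F$ is the gradient of $\hat f(U^Tx)+\frac\lambda2\|(I-UU^T)x\|^2$. At a point orthogonal to the $u_i$ still to be chosen, this value does not depend on them. It suffices to increase $n$ and to choose those vectors orthogonal to the trial points as well.

For nonlinear maps, Theorem 1 does not control the number of evaluations in a round. We now show that one evaluation is enough to match any unconstrained method of the form

$$y^k=\sum_{j=1}^d\big(a_jy^{k-j}-c_jF(y^{k-j})\big)\quad(k\ge1),\qquad\sum_{j=1}^da_j=1.\tag{13}$$

This form includes the gradient, heavy-ball, optimistic gradient and triple momentum methods, and Nesterov's method with constant momentum.

**Theorem 2** *Let $\mathcal C$ satisfy Assumption 1. Suppose that there are $C_0>0$ and $\rho_0\in(0,1)$ such that (13) satisfies*

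$$\|y^k-x^*\|\le C_0\,\rho_0^k\max_{-d<j\le0}\|y^j-x^*\|\qquad(k\ge1)\tag{14}$$

*for every $F\in\mathcal C$, with zero $x^*$, and all starting points $y^{1-d},\dots,y^0$. Then for every $r\in(\rho_0,1)$ there is a single-evaluation instance of Algorithm 1 whose coefficients form a certificate of rate $r$. In particular, it satisfies (7) for all $F\in\mathcal C$ and all nonempty closed convex $\Omega$.*

**Proof** Let $a(\zeta)=\sum_ja_j\zeta^j$ and $c(\zeta)=\sum_jc_j\zeta^j$, and put

$$E_G(y):=y-a(D)y+c(D)G(y).$$

*Step 1: existence of a multiplier.* We apply Lemma 3 to the test functionals $\Phi_j(G,y)=\langle D^jy,E_G(y)\rangle_r$, $j\in\mathbb Z$. Suppose that (ii) holds, and apply Lemma 4 with $\mathcal J=\{1-d,\dots,N\}$. For $1\le k\le N$ and $i\in\mathcal J$ we obtain

$$v_i^T\Big(v_k-\sum_{j=1}^d\big(a_jv_{k-j}-c_jG(v_{k-j})\big)\Big)=r^{2k}\lim_t\Phi_{k-i}(G_t,e_t)=0 .$$

The $v_i$ span the space, so $(v_k)$ is a run of (13) on $G$. Since $\|v_k\|=r^k$, (14) gives $r^N\le C_0\rho_0^Nr^{1-d}$, which is false for large $N$.

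Hence (i) holds, and there is a real Laurent polynomial $m$ such that

$$\langle m(D)y,E_G(y)\rangle_r\ge\|y\|_r^2\qquad\forall G\in\mathcal C^0.\tag{15}$$

By density and (A1), this inequality extends from finitely supported sequences to all $y\in\ell_r$.

*Step 2: factorization.* Take $\lambda$ from Lemma 1 and let $\chi:=1-a+\lambda c$. Note that $\chi(0)=1$. If $\chi(\zeta_0)=0$, then $y^k=\zeta_0^{-k}$ solves (13) for $F=\lambda I$ on $\mathbb R^2\cong\mathbb C$. By (14), $\chi$ has therefore no zeros in the disk $\Delta:=\{|\zeta|\le1/r\}$. In particular $c(1)=\chi(1)/\lambda\ne0$.

Applying (15) to $G=\lambda I$ on $\mathbb R^2$ and using Parseval's identity, we find $\operatorname{Re}(\overline m\chi)\ge1$ on $\mathbb T_r$. Thus $m$ does not vanish on $\mathbb T_r$ and has the same winding number there as $\chi$, namely zero.

Write $m=\zeta^{-J}\pi$ with $\pi$ a real polynomial. By the argument principle, $\pi$ has exactly $J$ zeros $\zeta_1,\dots,\zeta_J$ in the interior of $\Delta$, counted with multiplicity. The polynomials

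$$m_1:=\frac{\pi}{\prod_i(\zeta-\zeta_i)},\qquad m_2:=\prod_i(1-r^2\overline{\zeta_i}\,\zeta)$$

are real and have no zeros in $\Delta$. On $\mathbb T_r$ we have $r^2\overline\zeta=1/\zeta$, and so $m=m_1\overline{m_2}$. Hence (15) becomes

$$\langle m_1(D)y,\,m_2(D)E_G(y)\rangle_r\ge\|y\|_r^2.\tag{16}$$

Next let $\eta_i$ be the zeros of $c$ in the interior of $\Delta$, counted with multiplicity, and set

$$B(\zeta):=\prod_i\frac{r(\zeta-\eta_i)}{1-r^2\overline{\eta_i}\,\zeta}.$$

This real rational function has no poles in $\Delta$ and has modulus $1$ on $\mathbb T_r$, so $B(D)$ is an isometry of $\ell_r$. Moreover $c/B$ is a polynomial, $B(0)=0$ because $c(0)=0$, and $B(1)\ne0$ because $c(1)\neq0$. Multiplying $m_1$ by a nonzero real constant and dividing $m_2$ by the same constant, we may assume that $m_1(1)=B(1)$.

*Step 3: construction of the method.* Define

$$p:=\frac B{m_1},\qquad h:=\frac{m_2(1-a)}{m_1},\qquad g:=\frac{m_2\,c}{B}.\tag{17}$$

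These functions have no poles in $\Delta$. Furthermore, $p$ is a predictor, $h(1)=0$, and $g$ is a polynomial.

Let $e$ be finitely supported and take $y=p(D)e\in\ell_r$. Then

$$m_1(D)y=B(D)e,\qquad m_2(D)E_G(y)=B(D)\big[h(D)e+g(D)G(p(D)e)\big].$$

Since $B(D)$ is an isometry, (16) yields

$$\langle e,\,h(D)e+g(D)G(p(D)e)\rangle_r\ge\delta\|e\|_r^2,\qquad\delta:=\min_{\mathbb T_r}|m_1|^{-2}>0.\tag{18}$$

If $e$ has a single nonzero term, the left side equals $h(0)\|e\|_r^2$, because $p(0)=0$. Hence $h(0)>0$, and $q:=1-h/h(0)$ is a predictor. Write $g/h(0)=\sum_{i=1}^s\gamma_i\zeta^{i-1}$ and let $p_i=\zeta^{i-1}p$. Dividing (18) by $h(0)$ gives (6), and Lemma 2 completes the proof. $\square$

The method obtained is in general not (13) followed by a projection. The points that are projected are related to the evaluation points by the filter $p$, which depends on the multiplier.

Theorem 1 also explains what happens for families which are not closed under restrictions. Subspaces are then the worst feasible sets.

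**Corollary 1** *Let $\mathcal F$ be a nonempty family satisfying (A1)–(A3). Suppose that an instance of Algorithm 1 satisfies $\|x^k-x^*\|\le C_0\rho_0^k\|x^0-x^*\|$, with fixed $C_0$ and $\rho_0\in(0,1)$, for all $F\in\mathcal F$, all linear subspaces $\Omega$ and all $x^0\in\Omega$. Then for every $r\in(\rho_0,1)$ another instance satisfies (7) for all $F\in\mathcal F$ and all nonempty closed convex $\Omega$.*

**Proof** Let $\mathcal C\supseteq\mathcal F$ consist of the pointwise limits of restrictions of members of $\mathcal F$. The restrictions satisfy (A1)–(A4), and these properties pass to limits, so $\mathcal C$ satisfies Assumption 1. If $\Omega$ is the range of $V$, iteration (5) is the unconstrained iteration for $\xi\mapsto V^TF(V\xi)$. By (A1), the iterates and the zero depend continuously on the map. The assumed bound therefore holds for all the unconstrained problems of $\mathcal C$. Theorem 1(a) gives $\rho(\mathcal C)^k\le C_0\rho_0^k$ for all $k$. Thus $\rho(\mathcal C)\le\rho_0$, and Theorem 1(b) applies. $\square$

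## 5 Applications

### 5.1 Polyhedral constraints

We return to problem (1). By [9, Definition 6 and Lemma 4], the free and the chopped gradient satisfy

$$\|\varphi(x)\|^2+\|\beta(x)\|^2=\|\nabla_\Omega f(x)\|^2 .$$

Assume that the null space of $A$ is nontrivial, and let the columns of $V$ be an orthonormal basis of it.

**Corollary 2** *Let $x^0\in\Omega$, and suppose that $\xi\mapsto V^T\nabla f(x^0+V\xi)$ belongs to a class $\mathcal C$ satisfying Assumption 1. Apply to $F=\nabla f$ a method of rate $r$ given by Theorem 1 or Theorem 2. Then*

$$\big(\|\varphi(x^k)\|^2+\|\beta(x^k)\|^2\big)^{1/2}\le\frac{4Lr^k}{(1-r)^2}\|x^0-x^*\|\qquad(k\ge1).\tag{19}$$

*Moreover, there is $\omega>0$, depending only on the constraints and on $\nabla f(x^*)$, with the following property. Whenever the right side of (19) is less than $\omega$, every bound having a nonzero Lagrange multiplier at $x^*$ is active at $x^k$.*

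**Proof** All evaluation points lie in $\{x:Ax=b\}$, and $P_\Omega$ ignores components orthogonal to the range of $V$. In the variable $\xi$, the iteration is therefore Algorithm 1 for the reduced gradient on the polyhedron $\Omega':=\{\xi:x^0+V\xi\in\Omega\}$. The norm of the projected gradient is the same in both variables, so (7) gives (19).

The second claim follows the exposed face argument of [6]. The polyhedron $\Omega'$ has finitely many normal cones, and they are closed. Choose $\omega>0$ smaller than the distance from $-V^T\nabla f(x^*)$ to each of those which do not contain it. When the right side of (19) is less than $\omega$, the last assertion of Lemma 2 shows that this vector lies in the normal cone at the current iterate.

Hence $\nabla f(x^*)^T(x^k-x^*)=0$. For any vector $\lambda^*$ of bound multipliers at $x^*$, this reads $\sum_i\lambda_i^*(x_i^k-x_i^*)=0$. All the terms are nonnegative, so each of them vanishes. $\square$

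Neither strict complementarity nor linear independence of the active constraints is needed. The bound (19) holds however often the active set changes.

### 5.2 Affine maps

Let $K$ be a compact convex subset of the open right half-plane, symmetric about the real axis and containing more than one point. Let $\mathcal W(K)$ consist of the real affine maps $F(x)=Mx+w$ such that the numerical range $\{z^*Mz:z\in\mathbb C^n,\ \|z\|=1\}$ lies in $K$.

This class satisfies Assumption 1. Indeed, $\|M\|\le2\max_{z\in K}|z|$, restrictions shrink the numerical range, and the numerical range of a direct sum is the convex hull of those of the summands.

Let $\Psi$ map the exterior of $K$ conformally onto the exterior of the unit disk, with $\Psi(\infty)=\infty$, and put $\rho_K:=1/|\Psi(0)|$. We use the following result from the analysis of GMRES; see [3] and [4, Lemma 1 and Sect. 2]. The normalized Faber polynomial $\pi_N$ of $K$ is real, has degree $N$, and satisfies $\pi_N(0)=1$ and

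$$\|\pi_N(M)\|\le\frac{2\rho_K^N}{1-\rho_K^{N+1}}\tag{20}$$

whenever the numerical range of $M$ lies in $K$.

**Corollary 3** *We have $\rho(\mathcal W(K))=\rho_K$. Hence every rate $r\in(\rho_K,1)$ is attained on $\mathcal W(K)$, under arbitrary convex constraints, with one product by $M$ and one projection per step.*

**Proof** Without constraints, the point $x^*+\pi_N(M)(x^0-x^*)$ can be computed with $N$ evaluations of $F$. Theorem 1(a) and (20) give $\rho\le\rho_K$ as $N\to\infty$.

Conversely, let $r\in(\rho,1)$ and $z\in K$. Multiplication by $z$ on $\mathbb C\cong\mathbb R^2$ has numerical range $[z,\overline z]\subseteq K$. Apply the method of Theorem 1(b) to this map, without constraints. Its $k$th error is $\tilde\pi_k(z)$ times the initial one, where $\tilde\pi_k$ is a polynomial of degree at most $k$, independent of $z$, with $\tilde\pi_k(0)=1$. By (7), $|\tilde\pi_k|\le2r^k/(1-r)$ on $K$. The maximum principle applied to $\tilde\pi_k/\Psi^k$ gives $\rho_K^k\le2r^k/(1-r)$ for all $k$. Hence $\rho_K\le r$. $\square$

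### 5.3 Quadratic programs

We conclude with a case in which the coefficients can be written down. Let $f$ be quadratic, with Hessian spectrum in $[\mu,L]$, and put

$$\kappa=L/\mu>1,\qquad\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

The heavy-ball method [21] is (13) with $1-a=(1-\zeta)(1-\rho^2\zeta)$ and $c=(1-\rho^2)\zeta/\sqrt{\mu L}$. Formulas (17) with $m=1-\rho^2\zeta^2$ lead to $s=1$ and

$$p_1=\frac{(1-\rho^2)\zeta}{1-\rho^2\zeta^2},\qquad1-q=\frac{(1-\zeta)(1-\rho^2\zeta)}{1-\rho^2\zeta^2},\qquad\gamma_1=\frac1{\sqrt{\mu L}}.$$

With $y^{-1}=y^0=x^0$, Algorithm 1 reads

$$y^k=\rho^2y^{k-2}+(1-\rho^2)x^{k-1},\qquad x^k=P_\Omega\Big(\frac{(1+\rho^2)y^k-2\rho^2y^{k-1}}{1-\rho^2}-\frac{\nabla f(y^k)}{\sqrt{\mu L}}\Big).$$

We check (6) directly at the limiting rate $r=\rho$. After diagonalizing the Hessian, it suffices to consider scalar sequences and $G(e)=\lambda e$ with $\lambda\in[\mu,L]$. Define $\sigma$ by $2\rho\sigma=1+\rho^2-(1-\rho^2)\gamma_1\lambda$, so that $\sigma$ decreases from $1$ to $-1$ as $\lambda$ goes from $\mu$ to $L$. With $w=\rho\zeta$,

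$$1-q+\gamma_1\lambda p_1=\frac{1-2\sigma w+w^2}{1-w^2}=\frac{1-\sigma}2\,\frac{1+w}{1-w}+\frac{1+\sigma}2\,\frac{1-w}{1+w}.$$

Since $(1+w)/(1-w)=1+2\sum_{j\ge1}w^j$, we obtain

$$\langle e,R_G(e)\rangle_\rho=\frac{1-\sigma}2\Big(\sum_k\rho^{-k}e^k\Big)^2+\frac{1+\sigma}2\Big(\sum_k(-\rho)^{-k}e^k\Big)^2\ge0 .$$

By Lemma 2, $\|x^k-x^*\|\le(\sqrt\kappa+1)\rho^k\|x^0-x^*\|$ on every closed convex set. Thus the worst-case rate of conjugate gradients on a face holds globally.

## 6 Conclusions

For classes satisfying Assumption 1, the optimal dimension-free linear rate per round of deterministic methods is the same with and without convex constraints. It is approached by iterations with fixed coefficients and one projection per round. One evaluation per step suffices for affine maps, and also for matching any time-invariant unconstrained method which satisfies (14). For problem (1) this means that, in the worst case over such a class, the search for the optimal face need not slow down the linear rate.

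Some questions remain open. The coefficients depend on the class and are obtained by separation, and we have no general bound on the memory of the methods or, in Theorem 1, on the size of a round. We do not know whether, for nonlinear maps, a time-varying or adaptive method with one evaluation per step can always be matched with one evaluation per step under constraints. Randomized methods and sublinear rates are not covered by our analysis.
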